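\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for the Primal-Dual Algorithm with Convex Combination and Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Liu and Chang introduced the primal-dual algorithm PDAce for convex-concave saddle point problems with a nonlinear coupling term $\langle g(x),y\rangle$. They proved that its iterates converge when the Jacobian of $g$ is only locally Lipschitz continuous. We give a short, self-contained proof of their theorem. Two observations replace the long estimate of the coupling terms on which the original proof rests. Once the tangent map of $g$ is subtracted, the error in the search directions is a combination of three Taylor remainders. Moreover, the dual iterates may be assumed to lie in a fixed ball, because this constraint turns out never to be active. The proof works under a weaker stepsize condition, which in the bilinear case is the classical condition of the golden ratio primal-dual algorithm. The $\mathcal O(1/N)$ ergodic rate and the linear rate of PDAce follow with constants at least as good as the original ones.
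\end{abstract}

\noindent\textbf{MSC Code}: 49M29, 65K10, 90C25

\section{Introduction}\label{sec1}
This paper concerns the minimax problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\max_{y\in\R^m}\ \Lag(x,y):=f(x)+h(x)+\langle g(x),y\rangle-H^*(y),
\end{equation}
in which $f$ and $H$ are convex, $H^*$ is the conjugate of $H$, $h$ is convex and smooth, and $g:\R^n\to\R^m$ is smooth and possibly nonlinear. When $H^*$ is the indicator function of $\R^m_+$, the function $\Lag$ is the Lagrangian of a program with constraints $g(x)\le0$. The choice $g(x)=Kx$ gives a bilinear saddle point problem.

\subsection{Notation}
Vector norms are Euclidean, matrix norms are operator norms, and $J_g$ is the Jacobian of $g$. We write $\overline B(z,r)$ for a closed ball, $\iota_C$ for the indicator function of a set $C$, and $t_+:=\max\{t,0\}$, and we read $1/0$ as $+\infty$. For a proper closed convex function $\phi$ and $\lambda>0$, the unique minimizer of $\phi+\frac1{2\lambda}\|\cdot-z\|^2$ is denoted by $\Prox_{\lambda\phi}(z)$. This mapping is nonexpansive. Finally, $\Z:=\dom f\times\dom H^*$.

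\subsection{Related algorithms}
The method of Chambolle and Pock \cite{CP} solves bilinear problems by alternating proximal steps with an extrapolation. Hamedani and Aybat \cite{HA} extended it to nonlinear couplings. Malitsky \cite{Mal} showed, for variational inequalities, that a running convex combination of the iterates can take the place of extrapolation. Chang and Yang \cite{CY} used this idea in the golden ratio primal-dual algorithm (GRPDA) for $g(x)=Kx$ and $h=0$:
\begin{equation}\label{grpda}
\left\{
\begin{aligned}
x^{k+1}&=\Prox_{\tau f}(\bar x^k-\tau K^\top y^k),\\
\bar x^{k+1}&=\alpha\bar x^k+(1-\alpha)x^{k+1},\\
y^{k+1}&=\Prox_{\sigma H^*}(y^k+\sigma Kx^{k+1}).
\end{aligned}\right.
\end{equation}
They proved convergence for $\alpha\in[\frac{\sqrt5-1}2,1)$ and $\tau\sigma\|K\|^2<1/\alpha$. Extensions to nonlinear couplings, with linesearch or adaptive stepsizes, appear in \cite{CYZ,LLLW,CDY}. All three evaluate the coupling gradient at $x^k$.

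The algorithm PDAce of Li, Liu and Chang \cite{LLC} also extends \eqref{grpda}. It evaluates $J_g$ at $\bar x^k$, and its dual step combines three values of $g$. The main result of \cite{LLC} is the global pointwise convergence of PDAce with constant stepsizes (Theorem~1 there), which is complemented by an ergodic rate and a linear rate (Theorems~2 and~3 there). We know of no other proof of these results.

\subsection{Motivations and Contributions}
The main technical step in \cite{LLC} is the estimate of a remainder $A_k$ that collects the coupling terms of two consecutive iterations. Two things make it long. The remainder mixes the linearization error of $g$ with the change of the gradient between iterations. In addition, the induction that bounds the iterates controls only $y^{k-1}$ at step $k$, so the terms containing $y^k$ must be expanded again around $y^{k-1}$. We remove both complications.
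\begin{enumerate}
\item[(i)] We compare the search directions with the primal-dual residual at a single iteration. The affine part of $g$ cancels from this comparison, and the error can be read off from three Taylor remainders (Lemma~\ref{lem:tangent}).
\item[(ii)] We run the algorithm on a problem whose dual domain is cut down to a ball, and show that the iterates never reach its boundary (Lemma~\ref{lem:bounded}). A bound on $y^k$ is then available in advance, and no second expansion is needed.
\item[(iii)] We obtain all three theorems of \cite{LLC} on PDAce under a weaker stepsize condition. For \eqref{grpda} it becomes $\tau\sigma\|K\|^2<1/\alpha$, whereas the condition of \cite{LLC} forces $\tau\sigma\|K\|^2<1/(6\alpha)$.
\end{enumerate}

Several ingredients are borrowed. The potential function, the bounded region with its induction, and the passage from descent to the two rates come from \cite{LLC}. Adding two consecutive primal proximal inequalities is Malitsky's argument \cite{Mal}, which we arrange as in \cite{CY,CYZ}. Treating a gradient at a nearby point as an inexact oracle is familiar from \cite{DGN}. Truncation is a standard way to obtain a priori bounds, and multipliers are confined to a ball as part of the algorithm in \cite{NO}. Our contribution is the use of these last two ideas to dispense with the estimate of $A_k$. No result of \cite{LLC} is assumed. The variable-stepsize algorithm aPDAce of that paper is not treated here.

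\subsection{Organization}
Section~\ref{sec2} collects the assumptions and an elementary lemma. Section~\ref{sec3} states the algorithm and proves its convergence and rates. Section~\ref{sec4} concludes.

\section{Preliminaries}\label{sec2}
\subsection{Fundamental assumptions}
The following hypotheses, taken from \cite{LLC}, are in force throughout.

\begin{assumption}\label{ass1}
The set $\Omega$ of saddle points is nonempty. Here $(x^*,y^*)\in\Z$ is a saddle point if $\Lag(x^*,y)\le\Lag(x,y^*)$ for all $(x,y)\in\Z$.
\end{assumption}

\begin{assumption}\label{ass2}
\textup{(a)} $f$ and $H$ are proper closed convex functions, and $h$ is convex with an $L_h$-Lipschitz gradient on $\R^n$.
\textup{(b)} $g$ is continuously differentiable, and $\langle g(\cdot),y\rangle$ is convex for each $y\in\dom H^*$.
\textup{(c)} $J_g$ is Lipschitz continuous on bounded sets.
\end{assumption}

\subsection{A fundamental lemma}
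\begin{lemma}\label{lem:prox}
Let $\phi$ be proper, closed and convex, let $\lambda>0$, and let $z^+=\Prox_{\lambda\phi}(z-\lambda u)$. For all $s\in\dom\phi$ and $a\in[0,1)$,
\begin{align}
2\lambda\big[\phi(z^+)-\phi(s)+\langle u,z^+-s\rangle\big]
&\le2\langle z^+-z,s-z^+\rangle\label{prox1}\\
&=\frac{\|z-s\|^2-\|az+(1-a)z^+-s\|^2}{1-a}-(1+a)\|z^+-z\|^2.\label{prox2}
\end{align}
\end{lemma}
\begin{proof}
The inequality says that $(z-z^+)/\lambda-u\in\partial\phi(z^+)$. For the identity, put $e=z^+-s$ and $d=z^+-z$, and expand the numerator $\|e-d\|^2-\|e-ad\|^2$.
\end{proof}

\subsection{Optimality condition and the restricted merit function}
Fix $(x^*,y^*)\in\Omega$ for the rest of the paper. Since $x^*$ minimizes $\Lag(\cdot,y^*)$, for every $\tau>0$ we have
\begin{equation}\label{fixed}
x^*=\Prox_{\tau f}(x^*-\tau u^*),\qquad u^*:=\nabla h(x^*)+J_g(x^*)^\top y^*.
\end{equation}
Given a bounded set $\mathcal S\subset\Z$ that meets $\Omega$, we measure accuracy by
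\[
G_{\mathcal S}(x',y'):=\sup_{(x,y)\in\mathcal S}\{\Lag(x',y)-\Lag(x,y')\}.
\]

\section{The algorithm and its convergence analysis}\label{sec3}
\subsection{Algorithm framework}
\noindent\textbf{Algorithm 1} (PDAce \cite{LLC}). Take $\alpha\in[\frac{\sqrt5-1}2,1)$, $\beta,\tau>0$, $\sigma=\beta\tau$, $(x^0,y^0)\in\Z$ and $\bar x^0=x^0$. For $k=0,1,\dots$, compute
\begin{align*}
u^k&=\nabla h(x^k)+J_g(\bar x^k)^\top y^k,\\
x^{k+1}&=\Prox_{\tau f}(\bar x^k-\tau u^k),\\
\bar x^{k+1}&=\alpha\bar x^k+(1-\alpha)x^{k+1},\\
v^{k+1}&=g(\bar x^{k+1})+\alpha\big(g(x^{k+1})-g(\bar x^k)\big),\\
y^{k+1}&=\Prox_{\sigma H^*}(y^k+\sigma v^{k+1}).
\end{align*}

We state the stepsize condition with the same local constants as \cite{LLC}. Choose $\tau_0>0$, put $d_0:=\|x^0-x^*\|$ and $c_0:=\|u^0-u^*\|$, and define
\begin{gather*}
\bar\E:=\frac{(d_0+(1-\alpha)\tau_0c_0)^2}{1-\alpha}+\frac1\beta\|y^0-y^*\|^2+\tau_0L_h(2d_0+\tau_0c_0)^2,\\
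r:=\sqrt{(1-\alpha)\bar\E},\qquad
\X:=\overline B\Big(x^*,\frac{1+\alpha}{1-\alpha}\,r\Big),\qquad
B:=\|y^*\|+\sqrt{\beta\bar\E}.
\end{gather*}
Let $\ell$ be a Lipschitz constant of $J_g$ on $\X$, and let $M:=\max_{\X}\|J_g\|$. With $\theta:=(1-\alpha)/\alpha$, set
\[
\kappa_1(b):=\frac1\alpha-\tau\ell b(\alpha+\theta+\theta^2),\qquad
\kappa_2(b):=\frac1\alpha-\tau(\ell b+2L_h+\sigma M^2).
\]
Our stepsize condition is
\begin{equation}\label{step}
0<\tau\le\tau_0,\qquad\kappa_1(B)>0,\qquad\kappa_2(B)>0.
\end{equation}
It holds for all small $\tau$, since $\ell$, $M$ and $B$ do not depend on $\tau$.

\begin{remark}\label{rem:compare}
The condition assumed in \cite{LLC} is
\begin{equation}\label{oldstep}
0<\tau<\min\Big\{\tau_0,\ \frac1{\alpha\Lambda},\ \frac1{3\beta M},\ \frac1{\alpha(\ell B+M+2L_h)}\Big\},\qquad
\Lambda:=\ell B\Big(\alpha+\frac{1-\alpha}{\alpha^2}\Big)+2M.
\end{equation}
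It implies \eqref{step}. Indeed, $\theta+\theta^2=(1-\alpha)/\alpha^2$, and \eqref{oldstep} gives $\sigma M<1/3$, so
\begin{equation}\label{compare}
\kappa_1(B)\ge\frac1\alpha-\tau\Lambda>0,\qquad
\kappa_2(B)\ge\frac1\alpha-\tau(\ell B+M+2L_h)>0.
\end{equation}
If $g(x)=Kx$ and $h=0$, then $\ell=L_h=0$ and $M=\|K\|$ for every $\tau_0$. Taking $\tau_0=\tau$ reduces \eqref{step} to $\tau\sigma\|K\|^2<1/\alpha$.
\end{remark}

\subsection{Basic properties of PDAce}
For $k\ge1$ and $(x,y)\in\Z$, the residual and the potential are
\begin{align*}
Q_k(x,y)&:=\Lag(x^k,y)-\Lag(x,y^k),\\
\E_k(x,y)&:=\frac1{1-\alpha}\|\bar x^k-x\|^2+\frac1\beta\|y^{k-1}-y\|^2+\tau L_h\|x^k-x^{k-1}\|^2.
\end{align*}
Note that $Q_k\ge0$ on $\Omega$. We abbreviate $\E_k^*:=\E_k(x^*,y^*)$ and
\[
p^k:=x^k-\bar x^k,\qquad q^k:=x^{k+1}-x^k,\qquad w^k:=y^k-y^{k-1}.
\]
The definition of $\bar x^k$ gives
\begin{equation}\label{rel}
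\alpha(x^k-\bar x^{k-1})=p^k,\qquad\bar x^k-\bar x^{k-1}=\theta p^k.
\end{equation}
The quantities that the proximal steps control are
\[
P_k(x):=f(x^k)-f(x)+\langle u^k,x^k-x\rangle,\qquad
D_k(y):=H^*(y^k)-H^*(y)-\langle v^k,y^k-y\rangle.
\]
The next lemma shows that their sum bounds the residual up to a second-order error.

\begin{lemma}\label{lem:tangent}
Let $k\ge1$ and $\bar x^{k-1},x^k\in\X$. For all $(x,y)\in\Z$,
\[
Q_k(x,y)\le P_k(x)+D_k(y)+\frac\ell2\big(\theta\|y\|+\alpha\|y^k\|\big)\|p^k\|^2.
\]
\end{lemma}
\begin{proof}
Write $g=T+R$, where $T(z):=g(\bar x^k)+J_g(\bar x^k)(z-\bar x^k)$ is the tangent map at $\bar x^k\in\X$. Since $T$ is affine and $R(\bar x^k)=0$, \eqref{rel} gives $v^k=T(x^k)+\alpha R(x^k)-\alpha R(\bar x^{k-1})$. Using the convexity of $h$ and then this formula, we get
\begin{align*}
Q_k(x,y)-P_k(x)-D_k(y)
&\le\langle g(x^k)-v^k,y\rangle+\langle v^k-g(x)-J_g(\bar x^k)(x^k-x),y^k\rangle\\
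&=\langle(1-\alpha)R(x^k)+\alpha R(\bar x^{k-1}),y\rangle+\alpha\langle R(x^k),y^k\rangle\\
&\qquad-\langle\alpha R(\bar x^{k-1})+R(x),y^k\rangle.
\end{align*}
The last line is nonpositive, because the convex function $\langle g(\cdot),y^k\rangle$ lies above its tangent. Taylor's formula gives $\|R(x^k)\|\le\frac\ell2\|p^k\|^2$ and $\|R(\bar x^{k-1})\|\le\frac\ell2\theta^2\|p^k\|^2$. The claim follows from $1-\alpha+\alpha\theta^2=\theta$.
\end{proof}

The usual golden ratio argument now applies.

\begin{lemma}\label{lem:descent}
Let $k\ge1$, $\bar x^{k-1},x^k\in\X$ and $\|y^k\|\le b$. For all $(x,y)\in\Z$,
\begin{equation}\label{descent}
\E_{k+1}(x,y)+2\tau Q_k(x,y)+\Delta_k(b)\le\E_k(x,y)+\tau\ell\theta(\|y\|-b)\|p^k\|^2,
\end{equation}
where $\Delta_k(b):=\kappa_1(b)\|p^k\|^2+\kappa_2(b)\|q^k\|^2+\frac1\beta\big(\|w^k\|-\sigma M\|q^k\|\big)^2$.
\end{lemma}
\begin{proof}
Write $p,q,w$ for $p^k,q^k,w^k$. We use Lemma~\ref{lem:prox} three times: for $x^{k+1}$ with $(s,a)=(x,\alpha)$, for $x^k$ with $s=x^{k+1}$ in the form \eqref{prox1}, and for $y^k$ with $(s,a)=(y,0)$. This gives
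\begin{align*}
2\tau\big[f(x^{k+1})-f(x)+\langle u^k,x^{k+1}-x\rangle\big]&\le\frac{\|\bar x^k-x\|^2-\|\bar x^{k+1}-x\|^2}{1-\alpha}-(1+\alpha)\|p+q\|^2,\\
2\tau\big[f(x^k)-f(x^{k+1})-\langle u^{k-1},q\rangle\big]&\le\frac2\alpha\langle p,q\rangle,\\
2\tau D_k(y)&\le\frac{\|y^{k-1}-y\|^2-\|y^k-y\|^2-\|w\|^2}\beta.
\end{align*}
The left-hand sides add up to $2\tau[P_k(x)+D_k(y)+\langle u^k-u^{k-1},q\rangle]$. Since $1+\alpha\ge1/\alpha$, we have $-(1+\alpha)\|p+q\|^2+\frac2\alpha\langle p,q\rangle\le-\frac1\alpha(\|p\|^2+\|q\|^2)$. Hence
\begin{equation}\label{sum}
\begin{aligned}
2\tau[P_k(x)+D_k(y)]\le{}&\E_k(x,y)-\E_{k+1}(x,y)+\tau L_h\big(\|q\|^2-\|q^{k-1}\|^2\big)\\
&-\frac{\|p\|^2+\|q\|^2}\alpha-\frac{\|w\|^2}\beta+2\tau\|u^k-u^{k-1}\|\,\|q\|.
\end{aligned}
\end{equation}
Next,
\[
u^k-u^{k-1}=\nabla h(x^k)-\nabla h(x^{k-1})+\big(J_g(\bar x^k)-J_g(\bar x^{k-1})\big)^\top y^k+J_g(\bar x^{k-1})^\top w
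\]
has norm at most $L_h\|q^{k-1}\|+\ell b\theta\|p\|+M\|w\|$. By Young's inequality,
\[
2\|u^k-u^{k-1}\|\,\|q\|\le L_h\|q^{k-1}\|^2+\ell b\theta^2\|p\|^2+(L_h+\ell b)\|q\|^2+2M\|w\|\,\|q\|.
\]
Insert this into \eqref{sum} and complete the square:
\[
2\tau M\|w\|\,\|q\|-\frac{\|w\|^2}\beta=\tau\sigma M^2\|q\|^2-\frac1\beta\big(\|w\|-\sigma M\|q\|\big)^2.
\]
Together with Lemma~\ref{lem:tangent}, this is \eqref{descent}.
\end{proof}

Lemma~\ref{lem:descent} requires a bound on $y^k$, whereas $\E_k$ controls only $y^{k-1}$. Truncation supplies the missing bound.

\begin{lemma}\label{lem:bounded}
Under \eqref{step}, we have $x^k,\bar x^k\in\X$ and $\|y^k\|\le B$ for all $k\ge0$. Consequently, \eqref{descent} holds with $b=B$ for all $k\ge1$, and
\begin{equation}\label{summable}
\sum_{k\ge1}\Delta_k(B)\le\E_1^*.
\end{equation}
\end{lemma}
\begin{proof}
Choose $b>B$ with $\kappa_1(b),\kappa_2(b)>0$, and replace $H^*$ by $H^*+\iota_{\overline B(0,b)}$. This function is proper, closed and convex, and its domain is a subset of $\dom H^*$ containing $y^0$ and $y^*$. The truncated problem therefore satisfies Assumption~\ref{ass2} and still has $(x^*,y^*)$ as a saddle point. Run Algorithm~1 on it from $(x^0,y^0)$. For the moment, all iterates refer to this run, so that $\|y^k\|\le b$ for every $k$.

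By \eqref{fixed} and nonexpansiveness, $\|x^1-x^*\|\le d_0+\tau_0c_0$. Thus $\|\bar x^1-x^*\|\le d_0+(1-\alpha)\tau_0c_0$ and $\|x^1-x^0\|\le2d_0+\tau_0c_0$, which gives $\E_1^*\le\bar\E$. Also $\|\bar x^0-x^*\|=d_0\le r$. Suppose that $\E_1^*,\dots,\E_k^*\le\bar\E$. Then $\bar x^{k-1},\bar x^k\in\overline B(x^*,r)$, and so $x^k=(\bar x^k-\alpha\bar x^{k-1})/(1-\alpha)\in\X$. Lemma~\ref{lem:descent} at $(x^*,y^*)$ yields $\E_{k+1}^*\le\E_k^*$. By induction, for all $k\ge0$,
\[
x^k,\bar x^k\in\X,\qquad\|y^k\|\le\|y^*\|+\sqrt{\beta\E_{k+1}^*}\le B<b.
\]

For $k\ge1$, the point $y^k$ minimizes the convex function $H^*+\frac1{2\sigma}\|\cdot-y^{k-1}-\sigma v^k\|^2$ over $\overline B(0,b)$. It lies in the interior of this ball, so it is a global minimizer. The truncated run thus obeys the original recursion, and the two runs coincide. Summing \eqref{descent} with $b=B$ at $(x^*,y^*)$ gives \eqref{summable}.
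\end{proof}

\subsection{Global convergence and convergence rate}
From now on, \eqref{descent} is always used with $b=B$.

\begin{thm}[Global pointwise convergence]\label{thm1}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $\tau$ satisfy \eqref{step}, as it does under \eqref{oldstep}. Then there is $(\hat x,\hat y)\in\Omega$ such that the iterates of Algorithm~1 satisfy
\[
x^k\to\hat x,\qquad\bar x^k\to\hat x,\qquad y^k\to\hat y.
\]
\end{thm}
\begin{proof}
By \eqref{summable}, $p^k\to0$ and $q^k\to0$, and then $w^k\to0$. The iterates are bounded and $\bar x^{k+1}-\bar x^k=\theta p^{k+1}$, so $\E_k(x,y)-\E_{k+1}(x,y)\to0$ for each $(x,y)\in\Z$. Hence \eqref{descent} gives $\limsup_kQ_k(x,y)\le0$.

Let $(x^{k_j},y^{k_j})\to(\hat x,\hat y)$ be a convergent subsequence. The residual $Q_k(x,y)$ is $f(x^k)+H^*(y^k)$ plus a continuous function of $(x^k,y^k)$. By lower semicontinuity, $(\hat x,\hat y)\in\Z$ and $\Lag(\hat x,y)\le\Lag(x,\hat y)$ for all $(x,y)\in\Z$. Thus $(\hat x,\hat y)\in\Omega$.

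Since $\|\hat y\|\le B$, \eqref{descent} shows that $\E_k(\hat x,\hat y)$ is nonincreasing. It tends to zero along $k_j$, and therefore along the whole sequence. So $\bar x^k\to\hat x$, $y^k\to\hat y$ and $x^k=\bar x^k+p^k\to\hat x$.
\end{proof}

\begin{thm}[Ergodic sublinear convergence rate]\label{thm2}
Under the hypotheses of Theorem~\ref{thm1}, let $X_N:=\frac1N\sum_{k=1}^Nx^k$ and $Y_N:=\frac1N\sum_{k=1}^Ny^k$. For every $N\ge1$ and every bounded $\mathcal S\subset\Z$ that meets $\Omega$,
\[
G_{\mathcal S}(X_N,Y_N)\le\frac1{2\tau N}\bigg(\sup_{(x,y)\in\mathcal S}\E_1(x,y)+\frac{\tau\ell\theta}{\kappa_1(B)}\Big(\sup_{(x,y)\in\mathcal S}\|y\|-B\Big)_+\E_1^*\bigg).
\]
\end{thm}
\begin{proof}
Let $(x,y)\in\mathcal S$. Jensen's inequality and the sum of \eqref{descent} over $k=1,\dots,N$ give
\[
2\tau N\big[\Lag(X_N,y)-\Lag(x,Y_N)\big]\le2\tau\sum_{k=1}^NQ_k(x,y)\le\E_1(x,y)+\tau\ell\theta(\|y\|-B)_+\sum_{k=1}^N\|p^k\|^2.
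\]
The last sum is at most $\E_1^*/\kappa_1(B)$ by \eqref{summable}. Now take the supremum over $\mathcal S$.
\end{proof}

\subsection{Linear convergence}
\begin{thm}[Linear convergence]\label{thm3}
In addition to the hypotheses of Theorem~\ref{thm1}, let $f$ and $H^*$ be strongly convex with moduli $\mu_f,\mu_{H^*}>0$, and put
\[
\gamma:=\min\Big\{\frac{(1-\alpha)\tau\mu_f}3,\ \frac{(1-\alpha)\kappa_1(B)}{3\alpha^2},\ \beta\tau\mu_{H^*},\ \frac{\kappa_2(B)}{3(1-\alpha)+\tau L_h}\Big\}>0.
\]
Then $\Omega=\{(x^*,y^*)\}$, and for all $k\ge1$,
\[
\max\Big\{\tau\mu_f\|x^k-x^*\|^2,\ \tau\mu_{H^*}\|y^k-y^*\|^2,\ \frac{\|\bar x^k-x^*\|^2}{1-\alpha}\Big\}\le\E_k^*\le\frac{\E_1^*}{(1+\gamma)^{k-1}}.
\]
\end{thm}
\begin{proof}
The strongly convex functions $\Lag(\cdot,y^*)$ and $-\Lag(x^*,\cdot)$ are minimized at $x^*$ and $y^*$. Hence, for $(x,y)\in\Z$,
\[
2\big[\Lag(x,y^*)-\Lag(x^*,y)\big]\ge\mu_f\|x-x^*\|^2+\mu_{H^*}\|y-y^*\|^2.
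\]
The left-hand side is nonpositive for $(x,y)\in\Omega$, which proves uniqueness. Taking $(x,y)=(x^k,y^k)$ here and using \eqref{descent} at $(x^*,y^*)$, we obtain
\begin{equation}\label{lin}
\E_k^*-\E_{k+1}^*\ge\tau\mu_f\|x^k-x^*\|^2+\kappa_1(B)\|p^k\|^2+\tau\mu_{H^*}\|y^k-y^*\|^2+\kappa_2(B)\|q^k\|^2.
\end{equation}
On the other hand, $\bar x^{k+1}-x^*=(x^k-x^*)-\alpha p^k+(1-\alpha)q^k$, so
\[
\E_{k+1}^*\le\frac3{1-\alpha}\|x^k-x^*\|^2+\frac{3\alpha^2}{1-\alpha}\|p^k\|^2+\frac1\beta\|y^k-y^*\|^2+\big(3(1-\alpha)+\tau L_h\big)\|q^k\|^2.
\]
Comparing coefficients gives $\E_k^*-\E_{k+1}^*\ge\gamma\E_{k+1}^*$, and the upper bound on $\E_k^*$ follows. The lower bound follows from \eqref{lin} and the definition of $\E_k$.
\end{proof}

\begin{remark}
Under \eqref{oldstep}, replacing $\kappa_1(B)$ and $\kappa_2(B)$ by their lower bounds in \eqref{compare} turns Theorems~\ref{thm2} and~\ref{thm3} into Theorems~2 and~3 of \cite{LLC}, with the constants stated there.
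\end{remark}

\section{Conclusion and discussion}\label{sec4}
The convergence of PDAce follows from the standard golden ratio argument once the tangent map of $g$ is subtracted and the dual domain is truncated. The form of $v^k$ and the convexity of the coupling enter the descent inequality only through Lemma~\ref{lem:tangent}. The dual increment then occurs in a single cross term, which is why the restriction $3\sigma M<1$ of \cite{LLC} disappears and the classical bilinear condition is recovered.

Like \eqref{oldstep}, condition \eqref{step} involves a saddle point and is not a computable stepsize rule. Lemma~\ref{lem:tangent} does not use the proximal steps, so it may also be useful in the analysis of linesearch or adaptive versions of PDAce.

\begin{thebibliography}{99}
\bibitem{CP} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vis. 40 (2011) 120--145.
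\bibitem{CDY} X. Chang, J. Deng, J. Yang, A line-search-free adaptive primal-dual algorithm via time-decoupled multiplier updates for structured nonbilinear saddle-point problems, arXiv:2612.06654 (2026).
\bibitem{CY} X. Chang, J. Yang, A golden ratio primal-dual algorithm for structured convex optimization, J. Sci. Comput. 87 (2021), article 47.
\bibitem{CYZ} X. Chang, J. Yang, H. Zhang, A convex combination based primal-dual algorithm with linesearch for general convex-concave saddle point problems, arXiv:2401.08211 (2024).
\bibitem{DGN} O. Devolder, F. Glineur, Y. Nesterov, First-order methods of smooth convex optimization with inexact oracle, Math. Program. 146 (2014) 37--75.
\bibitem{HA} E. Y. Hamedani, N. S. Aybat, A primal-dual algorithm with line search for general convex-concave saddle point problems, SIAM J. Optim. 31 (2021) 1299--1329.
\bibitem{LLC} J. Li, Z. Liu, X. Chang, A new primal-dual algorithm with convex combination and extrapolation for convex-concave saddle point problems with nonlinear coupling term, arXiv:2606.14220 (2026).
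\bibitem{LLLW} Z. Liu, S. Liu, J. Li, T. Wang, A new primal-dual algorithm with two convex combinations and line search for general convex-concave saddle-point problems, arXiv:2608.28993 (2026).
\bibitem{Mal} Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020) 383--410.
\bibitem{NO} A. Nedi\'c, A. Ozdaglar, Subgradient methods for saddle-point problems, J. Optim. Theory Appl. 142 (2009) 205--228.
\end{thebibliography}

\end{document}
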